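# A Sharp Lower Bound for the Least-Squares Adaptive Pisarenko Algorithm in Bounded Noise, and the Gain from Using the Exact Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mathew, Dasgupta, and Reddy modified the adaptive Pisarenko algorithm of Reddy, Egardt, and Kailath to use the exact gradient, and observed faster convergence at low SNR. We quantify this gain for sinusoids in bounded i.i.d. noise, assuming distinct signal eigenvalues. Let $\gamma$ be the smallest signal eigenvalue of the covariance matrix and $\sigma^2$ the noise variance. If $\gamma<2\sigma^2$, then for almost every initialization the error of the older algorithm after $k$ samples is almost surely at least of order $k^{-\alpha}$, where $\alpha=2(\gamma-\sigma^2)/(3\gamma-2\sigma^2)<1/2$. On convergent runs this order is exact. If $\gamma\ge2\sigma^2$, convergent runs have error at most $k^{-1/2+o(1)}$. Convergent runs of the exact-gradient algorithm meet the latter bound at every SNR, and at the minimal filter length their error is not $o(k^{-1/2})$. The exponent $\alpha$ differs from the one predicted by linearization, because the smallest eigenvalue of the accumulated Hessian is generated by the error itself.

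## I. INTRODUCTION

Pisarenko's method [3] recovers the frequencies in

$$x(n)=\bar x(n)+v(n),\qquad \bar x(n)=\sum_{i=1}^P\beta_i\sin(\omega_in+\theta_i)\tag{1}$$

from a minimum eigenvector of the $N\times N$ asymptotic covariance matrix $R$. Here $v$ is white noise and $N\ge 2P+1$. Write the eigenvalues of $R$ as

$$\gamma_1\ge\dots\ge\gamma_{2P}>\gamma_{2P+1}=\dots=\gamma_N=\sigma^2,\tag{2}$$

with orthonormal eigenvectors $q_j$. The first $2P$ span the signal subspace $\mathcal S$, and the others span the noise subspace $\mathcal N$.

Thompson [4] gave a gradient implementation, which Larimore [5] analyzed. Reddy, Egardt, and Kailath [2] proposed a recursive least-squares version. Mathew, Dasgupta, and Reddy [1] then introduced the exact gradient and a different Hessian approximation, at a cost of $2.5N^2$ more multiplications per sample. They gave a local convergence analysis without a rate, and their comparison with [2] rests on simulations. We ask how far that comparison can be strengthened. The answer requires a sharp lower bound for the algorithm of [2].

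We know of no earlier result that gives such a bound. The usual theory of recursive Gauss–Newton methods [6] keeps the normalized Hessian estimate away from singularity. Cénac, Godichon-Baggioni, and Portier [7] obtain the rate $\sqrt{\log k/k}$ on convergent runs when its limit is invertible and equals the true Hessian. Both conditions fail here. Tadić [8] allows singular Hessians, and Zhou, Liu, and Xu [9] treat a Gauss–Newton method for principal components, but both work with prescribed step sizes.

It has been known since Chung [10] that stochastic approximation with step $1/k$ and a restoring coefficient $\kappa<1/2$ converges like $k^{-\kappa}$. For the algorithm of [2], this suggests the exponent $\kappa=1-\sigma^2/\gamma_{2P}$. Under the assumptions of Section III and for almost every initialization, we show that the exponent on convergent runs is instead $2\kappa/(1+2\kappa)$.

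Section II recalls the algorithms. Section III states the results, and Section IV explains why faster rates are exceptional. Section V evaluates the exponent for the example of [1], and Section VI concludes. Proofs are in the Appendix.

## II. THE TWO NEWTON-TYPE ALGORITHMS

Let $\mathbf x_k=[x(k),\dots,x(k-N+1)]^T$. For a coefficient vector $a_k$, put $r_k=|a_k|$, $u_k=a_k/r_k$, and $\Pi_k=I-u_ku_k^T$. The algorithm of [2], in the form recorded in [1, (3)–(5)], is

$$\begin{aligned}e_k&=u_{k-1}^T\mathbf x_k,\qquad \zeta_k=\Pi_{k-1}\mathbf x_k,\\ G_k&=G_{k-1}+\zeta_k\zeta_k^T,\qquad \mathbf P_k=G_k^{-1},\\ a_k&=a_{k-1}-r_{k-1}e_k\mathbf P_k\zeta_k.\end{aligned}\tag{3}$$

An *initialization* is a pair $a_0\ne0$, $\mathbf P_0>0$. Put $Q_k=a_k^TG_ka_k$. Since $\zeta_k\perp a_{k-1}$, we have the exact identities

$$G_ka_k=G_{k-1}a_{k-1}-r_{k-1}e_k\zeta_k,\qquad Q_k=Q_{k-1}+r_{k-1}^2e_k^2\,\zeta_k^T\mathbf P_k\zeta_k.\tag{4}$$

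In particular, $a_k$ never vanishes.

After normalization, the algorithm of [1] is

$$\hat u_k=\frac{R(k)^{-1}\hat u_{k-1}}{|R(k)^{-1}\hat u_{k-1}|},\qquad R(k)=\frac1k\sum_{j=1}^k\mathbf x_j\mathbf x_j^T,\tag{5}$$

started once $R(k)$ is invertible. As in [1], the errors are $E_k=\operatorname{dist}(u_k,\mathcal N)$ and $\hat E_k=\operatorname{dist}(\hat u_k,\mathcal N)$.

For $j\le 2P$, define

$$\kappa_j=1-\frac{\sigma^2}{\gamma_j},\qquad \alpha_j=\frac{2\kappa_j}{1+2\kappa_j},\qquad \kappa=\kappa_{2P},\quad\alpha=\alpha_{2P}.\tag{6}$$

Thus $\alpha<1/2$ exactly when $\gamma_{2P}<2\sigma^2$.

The following heuristic, which is not used in the proofs, explains (6). Each $\zeta_k$ is orthogonal to the current estimate, so the smallest eigenvalue of $G_k$ grows only because the estimate moves. If $E_k\approx k^{-\alpha}$, this eigenvalue is of order $k^{1-2\alpha}$. The determinant of $G_k$ on the plane of the slowest motion is then of order $k^{2-2\alpha}$. The effective step size is the increment of the logarithm of that determinant, namely $(2-2\alpha)/k$. Consistency requires $\alpha=\kappa(2-2\alpha)$.

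## III. CONVERGENCE ANALYSIS

We make two assumptions throughout.

1. *Bounded noise:* In (1), $P\ge1$, the amplitudes are nonzero, the phases are fixed, and the frequencies are distinct points of $(0,\pi)$. The $v(n)$ are i.i.d. and bounded, with mean zero and variance $\sigma^2>0$.
2. *Simple signal eigenvalues:* $\gamma_1>\dots>\gamma_{2P}$.

Let $\Omega_0$ be the event $E_k\to0$. Put $g(u)=Ru-(u^TRu)u$, $g_k=g(u_k)$, $\rho_k=u_k^TRu_k$, and $J_k=u_k^TG_ku_k$. We measure the error on the scale set by $G_k$, using

$$\epsilon_k=\sqrt{\frac{J_k}{k}},\quad d_k=\frac{\Pi_kG_ku_k}{k\epsilon_k},\quad y_k=-\frac{g_k}{\epsilon_k},\quad \Gamma_k=\frac{\Pi_kG_k\Pi_k}{k}+\sigma^2u_ku_k^T.\tag{7}$$

Let $K=I-\sigma^2R^{-1}$ and $\langle d,y\rangle=d^TR^{-1}y$. In the time variable $\log k$, the limiting equation for $(d_k,y_k)$ will be

$$\dot d=y-\tfrac12d,\qquad \dot y=(\tfrac12-\mu)y-K(y+\mu d),\tag{8}$$

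where $\chi=\langle d,d\rangle<1$ and $\mu=\langle d,y\rangle/(1-\chi)$.

The equilibria with $y\in\mathcal S$ are the origin and, for each $j$ with $\alpha_j<1/2$, the two points

$$y=d/2,\qquad d\parallel q_j,\qquad \chi/(1-\chi)=1-2\alpha_j.\tag{9}$$

Call $\alpha_*=1/2-\mu$ the *rate* of an equilibrium. It equals $1/2$ at the origin and $\alpha_j$ at (9).

**Lemma 1:** For every initialization, almost surely on $\Omega_0$, $u_k$ converges, $\Gamma_k\to R$, and $(d_k,y_k)$ converges to one of these equilibria. If its rate is $\alpha_*$, then $\epsilon_k=k^{-\alpha_*+o(1)}$.

The main result is the following.

**Theorem 1:** Under Assumptions 1 and 2, algorithm (3) has these properties.

1. For every initialization, almost surely either $E_k\to0$ or $\liminf E_k>0$. If $\rho_0<\gamma_{2P}$ and $\operatorname{tr}\mathbf P_0\le1$, then
$$\Pr(\Omega_0)\ge1-\frac{C\sqrt{\operatorname{tr}\mathbf P_0}}{\gamma_{2P}-\rho_0},$$
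where $C$ depends only on the data model and $N$.
2. Suppose $\gamma_{2P}\ge2\sigma^2$. For every initialization, $E_k\le k^{-1/2+o(1)}$ almost surely on $\Omega_0$.
3. Suppose $\gamma_{2P}<2\sigma^2$. For every initialization, $E_k=O(k^{-\alpha})$ almost surely on $\Omega_0$. For Lebesgue-almost every initialization,
$$\liminf_{k\to\infty}k^\alpha E_k>0\quad\text{almost surely},$$
and, almost surely on $\Omega_0$, both $k^\alpha E_k$ and $k^{1/2-\alpha}|a_k|$ have finite positive limits.

The corresponding statement for (5) is elementary.

**Theorem 2:** Under Assumption 1, almost surely on the event $\hat E_k\to0$, we have $\hat E_k=O(\sqrt{\log k/k})$. If $N=2P+1$, then $\limsup\sqrt k\,\hat E_k>0$ almost surely.

Suppose now that $\gamma_{2P}<2\sigma^2$. For almost every initialization of (3), almost surely on the event that both algorithms converge,

$$\liminf_{k\to\infty}\frac{\log(E_k/\hat E_k)}{\log k}\ \ge\ \frac12-\alpha=\frac{2\sigma^2-\gamma_{2P}}{2(3\gamma_{2P}-2\sigma^2)}.\tag{10}$$

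For $N=2P+1$, equality holds. For the same $N$ and $\gamma_{2P}\ge2\sigma^2$, the left side is at most zero, so no polynomial gain persists.

## IV. LOCAL INSTABILITY OF THE FASTER RATES

Lemma 1 allows several rates. Consider an equilibrium of rate $\alpha_*$ and a signal eigenvector $q_j$ orthogonal to its $d$. The linearization of (8) leaves the plane of the $q_j$-components of $(d,y)$ invariant, and acts there by

$$\begin{bmatrix}-1/2&1\\-(1/2-\alpha_*)\kappa_j&\alpha_*-\kappa_j\end{bmatrix}.\tag{11}$$

The trace is negative, and the determinant is $(\kappa_j+\frac12)(\alpha_j-\alpha_*)$. Hence every equilibrium with $\alpha_*>\alpha$ is unstable along $q_{2P}$.

The usual way to exclude unstable equilibria requires the noise to excite an unstable direction [12]. That can fail here. The martingale part of $\mathbf x_k\mathbf x_k^T$ is a symmetric Toeplitz matrix, so it does not couple symmetric vectors to antisymmetric ones. We therefore use a generic initialization, as is done for deterministic gradient descent in [13].

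**Lemma 2:** Suppose $\alpha<1/2$. For almost every initialization, the probability that $\Omega_0$ occurs with $\alpha_*>\alpha$ is zero.

## V. NUMERICAL EXAMPLE

The example of [1] has $N=6$, $\sigma^2=1$, and two sinusoids of amplitude $\beta$ at $0.4\pi$ and $0.48\pi$. The nonzero eigenvalues of $R-I$ are approximately $\beta^2/2$ times $6.538$, $4.934$, $0.382$, and $0.1468$. For noise satisfying Assumption 1, the threshold is therefore at an SNR of $10\log_{10}(\beta^2/2)\approx8.3$ dB. The table evaluates (6); it does not report simulations.

| SNR (dB) | $\gamma_4$ | Linearized prediction $\min(\kappa,\frac12)$ | Exponent $\min(\alpha,\frac12)$ |
|---|---|---|---|
| −5 | 1.046 | 0.044 | 0.082 |
| 0 | 1.147 | 0.128 | 0.204 |
| 5 | 1.464 | 0.317 | 0.388 |
| 10 | 2.468 | 0.5 | 0.5 |

The two experiments of [1], at 0 dB and 10 dB, lie on opposite sides of the threshold. At 0 dB, halving the error of (3) asymptotically takes about 30 times as many samples.

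## VI. CONCLUDING REMARKS

Under our assumptions, the low-SNR advantage observed in [1] is a difference in convergence exponents. The dependence of $\mathbf P_k$ on old coefficient vectors, regarded in [1] as an inconsistency, raises the exponent from the predicted $\kappa$ to $2\kappa/(1+2\kappa)$. It does not move the threshold.

The proof does not cover unbounded noise, including Gaussian noise. We have not identified the exceptional initializations, so the lower bound is not asserted for a prescribed choice such as $\mathbf P_0=I$. We also have not shown that $\Pr(\Omega_0)=1$, which the lower bound does not need.

## APPENDIX

Let $\mathcal F_k$ be generated by the noise up to time $k$, and put $\xi_k=\mathbf x_k\mathbf x_k^T-R$. Positive constants $c,C$ may change from line to line. They are deterministic in one-step estimates, summations by parts, and probability bounds. They may be random in almost sure asymptotic statements.

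We first prove five preliminary lemmas. The first uses the standard martingale decomposition of stochastic approximation [14].

**Lemma A:** There are bounded martingale differences $m_k$ and bounded adapted matrices $\nu_k$ with

$$\xi_k=m_k+\nu_{k-1}-\nu_k.\tag{12}$$

Moreover, for some $c_0>0$, every unit $w$ within $c_0$ of $\mathcal N$ has a unit $q\perp w$ such that

$$\mathbb E[(q^Tm_kw)^2\mid\mathcal F_{k-N}]\ge c_0\quad\text{for all }k.\tag{13}$$

*Proof:* A bounded adapted sequence differs from any fixed delay of itself by a term of the form $\nu_{k-1}-\nu_k$. The centered products of sinusoids have bounded partial sums. So (12) holds with $m_k$ the symmetric Toeplitz matrix whose $h$th diagonal is

$$v(k)[v(k-h)+\bar x(k-h)+\bar x(k+h)]-\sigma^2 1_{h=0}.$$

Let $T_h$ have ones on diagonals $\pm h$ and zeros elsewhere. The left side of (13) is at least $\sigma^4\sum_{h\ge1}(q^TT_hw)^2$. By compactness, it suffices to show that no unit $w\in\mathcal N$ is an eigenvector of every $T_h$.

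Such a $w$ would be an eigenvector of the rank-two matrix $C_\omega=[\cos\omega(i-j)]$ for all $\omega\in(0,\pi)$. The eigenvalue $w^TC_\omega w$ vanishes for only finitely many $\omega$. For all other $\omega$, $w$ lies in the range of $C_\omega$. Letting $\omega\to\omega_1$ gives $w\in\mathcal S$, a contradiction. ∎

We record two consequences. For adapted linear maps $F_k$ acting on matrices, summation by parts gives

$$\sum_{k=i+1}^jF_{k-1}\xi_k=\sum_{k=i+1}^jF_{k-1}m_k+O\Big(\|F_i\|+\sum_{k=i+1}^j\|F_k-F_{k-1}\|\Big).\tag{14}$$

Next, let $w,q$ in (13) be $\mathcal F_n$-measurable, and put $\varphi_k=\sin(\pi(k-n)/n)$. If $h_k$ is predictable and $c\varphi_k\le h_k\le1$, then for large $n$

$$\Pr\Big(\sum_{k=n+1}^{2n}h_kq^Tm_kw\ge c'\sqrt n\ \Big|\ \mathcal F_n\Big)\ge c'.\tag{15}$$

Indeed, the sum is centered, has variance at least of order $n$, and has fourth moment $O(n^2)$. By Hölder's inequality its positive part has mean of order $\sqrt n$, and the Paley–Zygmund inequality gives (15).

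**Lemma B:** Put $H_k=\Pi_k\mathbf P_k\Pi_k$. Part 1 of Theorem 1 holds. Almost surely, $\sum g_k^TH_kg_k<\infty$, the sequences

$$u_n+\sum_{k<n}H_kg_k\qquad\text{and}\qquad\log\det G_n-\sum_{k<n}\operatorname{tr}(H_kR)$$

converge, and $G_n=\sum_{k<n}\Pi_kR\Pi_k+o(n)$.

*Proof:* Put $p_k=\|\mathbf P_k\Pi_k\|$ and $s_k=|\mathbf P_{k-1}\zeta_k|\le Cp_{k-1}$. The matrix inversion lemma and (3) give

$$\sum s_k^2\le C\operatorname{tr}\mathbf P_0,\qquad\|\mathbf P_k-\mathbf P_{k-1}\|\le s_k^2,\qquad|u_k-u_{k-1}|\le Cs_k.$$

Thus, at step $k$, $\mathbf P_k\Pi_k$ changes by $O(s_k)$ and $H_k$ by $O(p_{k-1}^2)$. The constants are uniform for $\operatorname{tr}\mathbf P_0\le1$.

Apply (14) to $F_k\xi=\operatorname{tr}(\Pi_k\mathbf P_k^2\Pi_k\xi)$, for which $F_{k-1}(R+\xi_k)=s_k^2$ and $F_kR\ge\sigma^2p_k^2$. Taking expectations,

$$\sigma^2\,\mathbb E\sum_{k<n}p_k^2\le C\operatorname{tr}\mathbf P_0+C\,\mathbb E\sum_{k\le n}p_{k-1}s_k.$$

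The Cauchy–Schwarz inequality yields $\mathbb E\sum p_k^2\le C\operatorname{tr}\mathbf P_0$.

Up to errors $O(p_k^2)$, the next increments of $u_k$, $\rho_k$, and $\log\det G_k$ are respectively

$$-H_k(g_k+\xi_{k+1}u_k),\qquad-2g_k^TH_k(g_k+\xi_{k+1}u_k),\qquad\operatorname{tr}H_k(R+\xi_{k+1}).$$

Each coefficient of $\xi_{k+1}$ is $O(p_k)$ and changes by $O(p_k^2)$ in one step. By (14), the sums of the noise and error terms converge almost surely, to limits of expected norm at most $C\sqrt{\operatorname{tr}\mathbf P_0}$. This proves the convergence of the two stated sequences. Since $\rho_k$ is bounded, it also shows that $\sum g_k^TH_kg_k<\infty$ and that $\rho_k$ converges.

We have $g_k^TH_kg_k=g_k^T\mathbf P_kg_k\ge c|g_k|^2/k$. Hence $\liminf|g_k|=0$, and $\lim\rho_k$ is an eigenvalue of $R$. Since $\rho_k-\sigma^2$ is comparable to $E_k^2$, the dichotomy in Theorem 1 follows. Markov's inequality bounds $\Pr(\lim\rho_k\ge\gamma_{2P})$ as claimed. The formula for $G_n$ follows from (14) with $F_k\xi=\Pi_k\xi\Pi_k$. ∎

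The second largest eigenvalue of $\sum_{k<n}u_ku_k^T$ is at most $n/2$. Lemma B therefore shows that the second smallest eigenvalue of $G_n$ is at least $\sigma^2n/3$ for all large $n$.

Call a sequence of times $j\to\infty$ *slow* if $\sum_{j/M\le k<j}\|H_k\|=O(1)$ for every fixed $M$. Since $|H_kg_k|^2\le\|H_k\|\,g_k^TH_kg_k$, Lemma B gives, along a slow sequence,

$$\max_{j/M\le k\le j}|u_k-u_j|\to0,\qquad G_j/j-\Pi_jR\Pi_j\to0.\tag{16}$$

On $\Omega_0$, this implies $\epsilon_j\to0$ and $\Gamma_j\to R$.

**Lemma C:** Let $V_k$ be the smallest eigenvalue of $G_k$. Almost surely on $\Omega_0$, $\liminf V_k/\log k>0$, and there is a slow sequence along which $y_k$ and $J_k/V_k$ are bounded.

*Proof:* Let $n$ be a power of two for which the second smallest eigenvalue of $G_n$ is at least $\sigma^2n/3$. Put $V=V_n\ge V_0$. Let $w$ be a corresponding unit eigenvector, with $w^Tu_n\ge0$. For $n\le k\le2n$, define

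$$\delta_k=|\Pi_kw|,\qquad b_k=(w^Tu_k)\sqrt{V/J_k}\in[-1,1],$$

and set $S_n=\sum_{k=n+1}^{2n}s_k^2$ and $\Delta_n=S_n+\sum_{k=n}^{2n}\delta_k^2$. Since $|w^T\zeta_k|\le C\delta_{k-1}$,

$$\sigma^2n\delta_k^2/3\le J_k\le2V+C\Delta_n+Cn\delta_k^2.\tag{17}$$

*Step 1: A block estimate.* For every unit $\mathcal F_n$-measurable $q\perp w$, we claim that

$$\Big|\sum_{k=n+1}^{2n}\varphi_kb_{k-1}\,q^T(R+m_k)w\Big|\le C\big(1+\sqrt{n\Delta_n}\big).\tag{18}$$

Because $\mathbf P_k\le\mathbf P_n$, we have $\zeta_k^T\mathbf P_k\zeta_k\le C(\delta_{k-1}^2+1/n)$. Then (4) and (17) give $Q_k/Q_{k-1}=1+O(1/n)$.

Put $t_k=\sqrt{V/Q_k}\,q^TG_ka_k$. Since $q^TG_nw=0$, we have $|t_k|\le Cn\delta_k+C\sum_j\delta_j$. Hence $n^{-1}\sum|t_k|\le C\sqrt{n\Delta_n}$. By (4),

$$t_{k-1}-t_k=b_{k-1}\,q^T\mathbf x_k\mathbf x_k^Tw+O(\delta_{k-1}+|t_k|/n).$$

Multiply by $\varphi_k$ and sum. Summation by parts bounds the left side by $C\sqrt{n\Delta_n}$. Finally, $b_k=\sqrt{V/Q_k}\,w^Ta_k$ changes by $O(s_k+1/n)$ at step $k$. So (14) gives (18).

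*Step 2: Growth in terms of $\Delta_n$.* We claim that

$$\sum_{n'\le n}\Delta_{n'}=O(V_{2n}),\tag{19}$$

where $n'$ runs over powers of two. Put $B=G_{2n}-G_n$ and $W_n=w^TBw$.

Suppose first that $V\le\sigma^2n/6$. For unit $z$ with $z^Tw\ge0$,

$$z^TG_nz\ge V+cn|z-w|^2,\qquad W_n\le2z^TBz+Cn|z-w|^2.$$

Hence $V_{2n}\ge V_n+cW_n$. If instead $V>\sigma^2n/6$, then $\sum_{n'\le n}W_{n'}\le Cn\le CV_{2n}$. Induction gives $\sum_{n'\le n}W_{n'}=O(V_{2n})$ in all cases.

Now apply (14) to $F_k\xi=w^T\Pi_k\xi\Pi_kw$. The variations of $F_k$ and $\delta_k^2$ over the block are $O(\sqrt{\Delta_nS_n})$. In particular, $\max\delta_k^2\le\Delta_n/n+C\sqrt{\Delta_nS_n}$. Therefore

$$W_n\ge\sigma^2\Delta_n-C\Delta_n/n-C\sqrt{\Delta_nS_n}+\sum_kF_{k-1}m_k.$$

Sum over the blocks. The martingale has predictable variation $O(\sum\Delta_{n'})$, so it is $O(1)+o(\sum\Delta_{n'})$ almost surely. Since $\sum S_{n'}<\infty$, (19) follows.

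*Step 3: Logarithmic growth.* Suppose $E_n\le c_0/2$. We show that $\Pr(\Delta_n>\varepsilon\mid\mathcal F_n)\ge c$ for a small fixed $\varepsilon$ and all large $n$.

We may assume $\delta_n^2\le\varepsilon$, so that Lemma A applies to $w$. Choose the sign of its $q$ so that $q^TRw\ge0$. On the event $\Delta_n\le\varepsilon$, all $\delta_k$ and all steps $|u_k-u_{k-1}|$ are $O(\sqrt\varepsilon)$. Thus $w^Tu_k\ge1/2$ throughout the block, and (18) gives

$$\sum\varphi_kb_{k-1}q^Tm_kw\le C(1+\sqrt{\varepsilon n}).$$

On the same event, (17) gives $b_k\ge c_1$ whenever $n\delta_k^2\le1$, with $c_1\in(0,1)$ independent of $\varepsilon$. This covers all but $\varepsilon n$ indices.

Replace $b_k$ by $\max(b_k,c_1)$. By (15), the new sum is at least $c'\sqrt n$ with conditional probability at least $c'$. The difference of the two sums, stopped after $\varepsilon n$ altered indices, is a martingale of variance $O(\varepsilon n)$. Chebyshev's inequality now gives $\Pr(\Delta_n>\varepsilon\mid\mathcal F_n)\ge c'-C\varepsilon$ for small $\varepsilon$.

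By the martingale strong law, the blocks with $\Delta_n>\varepsilon$ have positive lower density on $\Omega_0$. Together with (19), this proves $\liminf V_k/\log k>0$.

*Step 4: The slow sequence.* The positive sequence $n^{-N-1}\det G_{2n}$ tends to zero, so it has infinitely many record minima along powers of two. At such an $n$,

$$\det G_{2n}\le(n/n')^{N+1}\det G_{2n'}\qquad(n'\le n).$$

By Lemma B, any times chosen in these blocks $[n,2n]$ form a slow sequence. By (16) and (17), eventually $w^Tu_k\ge1/2$ throughout these blocks. Also $V_{2n}\le2^{N+1}V$, so (19) gives $\Delta_n=O(V)$.

At least half of the indices therefore satisfy $n\delta_k^2=O(V)$. For them, $J_k=O(V)$ and $b_k\ge c$. Thus $\sum\varphi_kb_{k-1}\ge cn$.

If $g(w)\ne0$, use $q=g(w)/|g(w)|$ in (18), noting that $q^TRw=|g(w)|$. By Azuma's inequality and the Borel–Cantelli lemma, the martingale term is $O(\sqrt{n\log n})$. By Step 3, this is $O(\sqrt{nV})$. Hence $|g(w)|=O(\sqrt{V/n})$. At any of the indices just selected,

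$$|g_k|\le|g(w)|+C\delta_k=O(\epsilon_k),\qquad J_k=O(V_k).\qquad∎$$

For the next lemma, put $Z_k=(u_k,\Gamma_k,d_k,y_k)$, $\ell_k=\log\epsilon_k$, $X_k=(Z_k,\ell_k)$, and $\lambda_k=1/(k\epsilon_k)=(kJ_k)^{-1/2}$. At a general point $Z$, define $\chi$ and $\mu$ using $\Gamma^{-1}$ in place of $R^{-1}$.

**Lemma D:** Let $\mathcal K$ be a compact set of points $(Z,\epsilon)$ with $\Gamma>0$, $\chi<1$, and $0\le\epsilon\le1$. If $(Z_k,\epsilon_k)\in\mathcal K$ and $\lambda_k$ is small, then $\|H_k\|=O(1/k)$ and

$$X_{k+1}=X_k+\frac1k\Phi(Z_k,\epsilon_k)+\lambda_k\Sigma(Z_k,\epsilon_k)\xi_{k+1}+\lambda_k^2\,\Xi(Z_k,\epsilon_k,\lambda_k,\mathbf x_{k+1}).\tag{20}$$

The functions $\Phi,\Sigma,\Xi$ are smooth, including at $\epsilon=0$, and do not depend on the initialization. At $\epsilon=0$,

$$\begin{gathered}\Phi_u=0,\qquad\Phi_\Gamma=\Pi R\Pi+\sigma^2uu^T-\Gamma,\qquad\Phi_\ell=\mu-\tfrac12,\\ \Phi_d=y-\tfrac12d,\qquad\Phi_y=(\tfrac12-\mu)y-(R-\rho I)\Gamma^{-1}(y+\mu d),\end{gathered}\tag{21}$$

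where $\Pi=I-uu^T$ and $\rho=u^TRu$.

Fix $M$. Almost surely on $\Omega_0$, uniformly over $i\le j\le Mi$ such that the state lies in $\mathcal K$ during $[i,j)$,

$$X_j-X_i=\sum_{k=i}^{j-1}\frac1k\Phi(Z_k,\epsilon_k)+o(1)\qquad(i\to\infty).\tag{22}$$

If $J_k$ grows at least like a positive power of $k$, the error in (22) is $O(i^{-c})$.

*Proof:* Drop the index $k$, and use primes for time $k+1$. Note that $1/k=\lambda\epsilon$ and

$$G/k=\Gamma+\epsilon(du^T+ud^T)+(\epsilon^2-\sigma^2)uu^T.$$

Define $\phi(z)=d^T\Gamma^{-1}z/(1-\chi)$ and $\psi(z)=\Gamma^{-1}(z+\phi(z)d)$. Block inversion gives

$$\mathbf Pz=\lambda[\epsilon\psi(z)-\phi(z)u]\quad(z\perp u),\qquad1-\chi=\frac1{J\,u^T\mathbf Pu}\ge\frac VJ.\tag{23}$$

This proves the bound on $H$.

Let $\mathbf x$ be the new data vector. Put $e=u^T\mathbf x$, $\zeta=\Pi\mathbf x$, $z=e\zeta$, and $\vartheta=(1+\lambda\epsilon\,\zeta^T\psi(\zeta))^{-1}$. Equations (3) and (4) become

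$$\begin{aligned}
a'/r&=u+\vartheta\lambda[\phi(z)u-\epsilon\psi(z)],\\
Q'/Q&=1+\vartheta\lambda^2e^2\zeta^T\psi(\zeta),\\
\ell'-\ell&=\tfrac12\log(Q'/Q)-\log|a'/r|-\tfrac12\log(1+\lambda\epsilon),\\
d'&=\Pi'(d+\epsilon u-\lambda z)\,[(1+\lambda\epsilon)Q'/Q]^{-1/2},\\
y'&=\exp(\ell-\ell')\,[y-(g(u')-g(u))/\epsilon],\\
\Gamma'&=\Pi'(G/k+\lambda\epsilon\,\zeta\zeta^T)\Pi'/(1+\lambda\epsilon)+\sigma^2u'u'^T.
\end{aligned}$$

By the first line, $(u'-u)/(\lambda\epsilon)$ is smooth and equals $-\psi(z)+O(\lambda)$. All the right sides are therefore smooth at $\epsilon=0$. Expand to first order in $\lambda$, and substitute $z=-\epsilon y+\Pi\xi u$, $\zeta\zeta^T=\Pi(R+\xi)\Pi$, and $g(u)=-\epsilon y$. This gives (20) and (21).

By Lemma C, $\lambda_k^2\le1/(k\sqrt{\log k})$ eventually on $\Omega_0$. The coefficient $\lambda_k\Sigma$ changes by $O(\lambda_k^2)$ per step. So (14) reduces (22) to a bound on $\sum\lambda_k\Sigma m_{k+1}$.

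Keep only the terms of this sum for which the state lies in $\mathcal K$ and $\lambda_k^2\le1/(k\sqrt{\log k})$. This is a predictable restriction. By the maximal Azuma inequality, the oscillation of the restricted sum on $[2^h,2^{h+1}]$ exceeds $\varepsilon$ with probability at most $C\exp(-c\varepsilon^2\sqrt h)$. These probabilities are summable, which proves (22). The same argument with a bound $\lambda_k^2\le k^{-1-c}$ gives the last assertion. ∎

**Lemma E:** Equation (8) has a continuous Lyapunov function $\mathcal L$ on $\{\chi<1\}$ with compact sublevel sets. It decreases strictly along nonconstant solutions and takes finitely many values at equilibria.

*Proof:* Put $f=\dot d=y-d/2$. Then $\mu=(\dot\chi+\chi)/(2(1-\chi))$ and

$$\dot f=-(K+\mu I)f-Kd+(\tfrac12-\mu)(K+\tfrac12I)d.\tag{24}$$

Let $B=(K+\frac12I)^{-1}$ and $A=KB$. Both are self-adjoint for $\langle\cdot,\cdot\rangle$, and $0\le A\le I$. Define

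$$T=\tfrac12\langle f,Bf\rangle,\qquad U=T+\tfrac12\langle d,Ad\rangle,\qquad\tau=\max(U-\chi/2,0).$$

Then $0\le T-\tau\le\min(T,\chi/2)$. By (24),

$$\dot U=-\langle f,Af\rangle-2\mu T+\tfrac12(\tfrac12-\mu)\dot\chi.$$

Set $S(\chi,U)=[(1-2\chi)/4-\tau]/(1-\chi)$. Substituting the formula for $\mu$ gives

$$\begin{aligned}(1-\chi)(\dot U-S\dot\chi)&\le-\chi T-(T-\tau)\dot\chi-\dot\chi^2/4\\&\le-\chi T+(T-\tau)^2\le-\chi T/2.\end{aligned}\tag{25}$$

Let $\mathcal L(\chi,U)$ be the value at $\chi=0$ of the solution of $dU/d\chi=S$ through $(\chi,U)$. This function is locally Lipschitz. Since $S$ is nonincreasing in $U$, raising $U$ raises $\mathcal L$ by at least as much. By (25), the upper derivative of $\mathcal L$ along (8) is at most $-\chi T/2$.

If $\mathcal L$ is constant on a time interval, then $\chi T=0$ there. On the open set where $f\ne0$, this forces $d=0$ and hence $f=\dot d=0$. So that set is empty, and the solution is an equilibrium.

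Integrating $S\le(1-2\chi)/(4(1-\chi))$ gives

$$\mathcal L\ge U-\chi/2-\tfrac14\log(1-\chi),$$

so the sublevel sets are compact.

Finally, the equilibria are given by $f=0$ and $Ad=(\frac12-\mu)d$, with $2\mu=\chi/(1-\chi)$. They are the origin, the points (9), and the points with $d\in\mathcal N$, $\chi=1/2$, and $y=d/2$. Only finitely many pairs $(\chi,U)$ occur. ∎

**Proof of Lemma 1:** Let $k_i$ be the slow sequence of Lemma C. By (16) and (23), $(d_{k_i},y_{k_i})$ eventually lies in some set $\{\mathcal L\le L\}$. Take $L$ larger than all equilibrium values. The time-one map of (8) sends this compact set into $\{\mathcal L\le L-c\}$.

Let $k_i'$ be the first time after $k_i$ at which $\mathcal L>L+1$ or $\|\Gamma_k-R\|+\epsilon_k>\varepsilon$. Choose $\varepsilon$ so small that Lemma D applies before $k_i'$. Then $\|H_k\|=O(1/k)$ on $[k_i,k_i')$, so any times chosen in $[k_i,k_i']$ form a slow sequence. Hence $\|\Gamma_k-R\|+\epsilon_k\to0$ uniformly on these intervals.

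By (21), (22), and Gronwall's inequality, $(d_k,y_k)$ follows (8) there with error $o(1)$ over each unit of $\log k$. For large $i$, it is in $\{\mathcal L\le L\}$ after each unit and in $\{\mathcal L\le L+1/2\}$ in between. Thus $k_i'=\infty$.

So $(d_k,y_k)$ is a precompact asymptotic pseudotrajectory of (8). We use the following result [11, Theorem 5.7 and Proposition 6.4]: if a semiflow has a strict Lyapunov function whose set of equilibrium values has empty interior, then the limit set of such a pseudotrajectory is a connected set of equilibria. Lemma E supplies the function.

On $\Omega_0$, $|g_k|$ is comparable to $E_k$, while the $\mathcal N$-component of $g_k$ is $O(E_k^2)$. Every limit point therefore has $y\in\mathcal S$. There are finitely many such equilibria, so $(d_k,y_k)$ converges.

The $\ell$-component of (22) gives $\ell_k/\log k\to-\alpha_*$. Finally, $|H_kg_k|=O(\epsilon_k/k)$ is summable, so $u_k$ converges by Lemma B. ∎

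**Proof of Lemma 2:** Draw $(u_0,G_0)$ from a positive density, independently of the noise. By Fubini's theorem, it suffices to show that the event in question has probability zero.

For fixed data, one step $(u,G)\mapsto(u',G')$ is a real analytic map of a connected manifold. It is the composition of $(u,G)\mapsto(u,G')$ and $(u,G')\mapsto(u',G')$, and both have nonzero Jacobian when $G^{-1}$ is small. Its Jacobian is therefore nonzero almost everywhere. Consequently $(u_n,G_n)$ has a density conditionally on the noise.

*Reduction to a trapping event.* Fix $Z_*=(u_*,R,d_*,y_*)$, where $u_*\in\mathcal N$ is a unit vector and $(d_*,y_*)$ is an equilibrium of rate $\alpha_*>\alpha$. Let $\mathcal A_n$ be the event that

$$|Z_k-Z_*|+\epsilon_k\le\varepsilon,\qquad\lambda_k^2\le1/(k\sqrt{\log k})\tag{26}$$

for all $k\ge n$. We show that $\Pr(\mathcal A_n)\to0$ for some $\varepsilon=\varepsilon(Z_*)>0$. These events increase with $n$, so they are then all null. The possible $Z_*$ form a compact set, so Lemmas 1 and C complete the proof. The constants below do not depend on the initialization.

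*An expanding cone.* Let $D$ be the Jacobian of $X\mapsto\Phi(Z,0)$ at $Z_*$. Let $\mathcal P$ be its spectral projection for the eigenvalues of positive real part. Both annihilate the $\ell$-direction.

By (21), $D$ acts as (11) on the plane of the $q_{2P}$-components of $(d,y)$. The vector $(0,1)^T$ is not an eigenvector of (11). Thus $\mathcal P\hat y\ne0$, where $\hat y$ has $y$-component $q_{2P}$ and all other components zero.

Choose a cone $\mathcal C=\{z:|(I-\mathcal P)z|\le M|\mathcal Pz|\}$ that contains $\hat y$ in its interior. For some large $T$ and small $\varepsilon_1>0$,

$$z\in\mathcal C,\quad|z'-e^{TD}z|\le\varepsilon_1|z|\quad\Longrightarrow\quad z'\in\mathcal C,\quad|\mathcal Pz'|\ge2|\mathcal Pz|.\tag{27}$$

*A second trajectory.* Write $(u_n,G_n)=(O_t\tilde u,O_t\tilde GO_t^T)$. Here $\tilde u\perp q_{2P}$ is a unit vector, and $O_t$ is the rotation through $t\in(-\pi/2,\pi/2)$ from $\tilde u$ toward $q_{2P}$. Resample $t$ from its conditional law given $(\tilde u,\tilde G)$ and the past noise, obtaining $t'$. Run a second trajectory $X_k'$ from the new state with the same future noise, and define $\mathcal A_n'$ for it.

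Almost surely $t'\ne t$. The two trajectories are conditionally i.i.d. given $(\tilde u,\tilde G)$ and all the noise. Hence

$$\Pr(\mathcal A_n)^2\le\Pr(\mathcal A_n\cap\mathcal A_n').\tag{28}$$

Put $z_k=X_k'-X_k$. On $\mathcal A_n\cap\mathcal A_n'$, the $\ell$-component of $z_n$ is zero, and its $u,\Gamma,d$ components are $O(|t'-t|)$. Its $y$-component is

$$-\frac{t'-t}{\epsilon_n}\big[(\gamma_{2P}-\sigma^2)q_{2P}+O(\varepsilon)\big].$$

So $0\ne z_n\in\mathcal C$ when $\varepsilon$ is small.

*The trajectories separate.* While both satisfy (26) and $|z_k|\le1$, subtracting the two copies of (20) gives

$$z_{k+1}=z_k+\tfrac1k(D+O(\varepsilon))z_k+F_k\xi_{k+1}+O(\lambda_k^2|z_k|).$$

Since $\lambda_k'=\lambda_k\exp(\ell_k-\ell_k')$, the map $F_k$ is $\lambda_k$ times a smooth function of $(Z_k,\epsilon_k,z_k)$ applied to $z_k$. Therefore $\|F_k\|=O(\lambda_k|z_k|)$ and $\|F_{k+1}-F_k\|=O(\lambda_k^2|z_k|)$.

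Let $n_0=n$ and $n_{i+1}=\lceil e^Tn_i\rceil$. On $[n_i,n_{i+1}]$, stop the martingale $\sum F_km_{k+1}$ if either trajectory violates (26), or if $|z_k|$ exceeds $\min(1,C_T|z_{n_i}|)$. Here $C_T=2\max_{0\le t\le T}\|e^{tD}\|$. By Azuma's inequality, the stopped martingale exceeds $\varepsilon|z_{n_i}|$ with probability at most $C\exp(-c\varepsilon^2\sqrt{\log n_i})$. The sum of these probabilities over $i$ tends to zero as $n\to\infty$.

Suppose that none of these events occurs and that $\mathcal A_n\cap\mathcal A_n'$ holds. If $z_{n_i}\in\mathcal C$, then $|z_{n_i}|\le C|\mathcal Pz_{n_i}|\le C\varepsilon$, since $\mathcal P$ annihilates the $\ell$-direction. For large $n$, (14) and Gronwall's inequality give, up to the stopping time,

$$|z_k-e^{\log(k/n_i)D}z_{n_i}|\le C\varepsilon|z_{n_i}|.$$

For small $\varepsilon$, the stopping time is therefore not reached, and (27) applies. By induction, $|\mathcal Pz_{n_i}|\ge2^i|\mathcal Pz_n|$ for all $i$, which contradicts $|\mathcal Pz_{n_i}|\le C\varepsilon$. Thus the right side of (28) tends to zero. ∎

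**Proof of Theorem 1:** Part 1 was proved in Lemma B. On $\Omega_0$, $E_k$ is comparable to $|g_k|=\epsilon_k|y_k|$, so Lemma 1 gives $E_k\le k^{-\alpha_*+o(1)}$. If $\gamma_{2P}\ge2\sigma^2$, the origin is the only possible limit. This proves part 2.

For part 3, a limit with $\alpha_*>\alpha$ gives $E_k=o(k^{-\alpha})$, and Lemma 2 excludes it for almost every initialization. It remains to treat $\alpha_*=\alpha$.

Such an equilibrium is linearly stable on the invariant space $\{y\in\mathcal S\}$. Indeed, the $\mathcal N$-components of $d$ have eigenvalue $-1/2$. For $j<2P$, the block (11) has negative trace and positive determinant. Along $q_{2P}$, linearizing (24) gives

$$\ddot h+\Big[\kappa+\mu+\frac{(\kappa+\frac12)\chi}{1-\chi}\Big]\dot h+\frac{(\kappa+\frac12)\chi}{(1-\chi)^2}\,h=0,$$

whose coefficients are positive.

By Lemma 1, $\epsilon_k$, $E_k$, and $1/J_k$ are $O(k^{-c})$. So are the $\mathcal N$-component of $y_k$ and the error in (22). Since $\Pi_kR\Pi_k+\sigma^2u_ku_k^T=R+O(E_k)$, the $\Gamma$-component of (22) gives $\Gamma_k-R=O(k^{-c})$.

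Over any fixed interval of $\log k$, the pair $(d_k,y_k)$ thus follows (8) on $\{y\in\mathcal S\}$ with error $O(k^{-c})$. Over a long enough interval, the flow is a contraction near the equilibrium. Hence $(d_k,y_k)$ is within $O(k^{-c})$ of its limit $(d_*,y_*)$. The $\ell$-component of (22) now shows that $\ell_k+\alpha\log k$ converges.

The $\mathcal S$-component of $g_k$ is $R-\rho_kI$ applied to that of $u_k$. Therefore

$$E_k/\epsilon_k\to|y_*|/(\gamma_{2P}-\sigma^2)>0,$$

and $k^\alpha E_k$ has a finite positive limit. Also $Q_{k+1}/Q_k=1+O(\lambda_k^2)$ with $\sum\lambda_k^2<\infty$, so $Q_k$ converges. Since $|a_k|^2=Q_k/(k\epsilon_k^2)$, the assertion about $|a_k|$ follows. Off $\Omega_0$, the lower bound follows from part 1. ∎

**Proof of Theorem 2:** By (12) and Azuma's inequality, $\|R(k)-R\|=O(\sqrt{\log k/k})$ almost surely. If $\hat E_k\to0$, the denominator in (5) tends to $\sigma^{-2}$. Projecting (5) on $\mathcal S$ gives

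$$\hat E_k\le(\sigma^2/\gamma_{2P}+o(1))\hat E_{k-1}+C\|R(k)-R\|.$$

This is the type of contraction estimate used in [1], and it proves the upper bound.

Let $N=2P+1$, and take $q\in\mathcal S$ from Lemma A with $w=q_N$. Since $R(k)\hat u_k$ is a bounded multiple of $\hat u_{k-1}$,

$$q^T(R(k)-R)q_N=O(\hat E_k+\hat E_{k-1}).$$

If $\hat E_k=o(k^{-1/2})$, then (12) gives $\sum_{j\le k}q^Tm_jq_N=o(\sqrt k)$. By (15) and the conditional Borel–Cantelli lemma, this has probability zero. ∎

## REFERENCES

[1] G. Mathew, S. Dasgupta, and V. U. Reddy, "Improved Newton-type algorithm for adaptive implementation of Pisarenko's harmonic retrieval method and its convergence analysis," *IEEE Trans. Signal Processing*, vol. 42, pp. 434–437, 1994.

[2] V. U. Reddy, B. Egardt, and T. Kailath, "Least squares type algorithm for adaptive implementation of Pisarenko's harmonic retrieval method," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. ASSP-30, pp. 399–405, 1982.

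[3] V. F. Pisarenko, "The retrieval of harmonics from a covariance function," *Geophys. J. Royal Astron. Soc.*, vol. 33, pp. 347–366, 1973.

[4] P. A. Thompson, "An adaptive spectral analysis technique for unbiased frequency estimation in the presence of white noise," in *Proc. 13th Asilomar Conf. Circuits, Syst., Comput.*, 1979, pp. 529–533.

[5] M. G. Larimore, "Adaptive convergence of spectral estimation based on Pisarenko's harmonic retrieval," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. ASSP-31, pp. 955–962, 1983.

[6] L. Ljung and T. Söderström, *Theory and Practice of Recursive Identification*. Cambridge, MA: MIT Press, 1983.

[7] P. Cénac, A. Godichon-Baggioni, and B. Portier, "An efficient averaged stochastic Gauss-Newton algorithm for estimating parameters of non linear regressions models," arXiv:2006.12920, 2020.

[8] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," arXiv:0907.1020, 2009.

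[9] S. Zhou, X. Liu, and L. Xu, "Stochastic Gauss-Newton algorithms for online PCA," arXiv:2203.13081, 2022.

[10] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, pp. 463–483, 1954.

[11] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., vol. 1709. Berlin: Springer, 1999, pp. 1–68.

[12] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[13] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. 29th Conf. Learning Theory*, 2016, pp. 1246–1257.

[14] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Berlin: Springer, 1990.
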